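# Typical Sparse Solutions of Underdetermined Linear Systems by $\ell_q$ Minimization: The Critical Null Space Constant is 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $\ell_1$ minimization recovers every $k$-sparse vector in $\mathbb R^n$, then so does $\ell_q$ minimization for $0<q<1$. We study this implication when "every" is replaced by "almost every". Fix $q$, let $k\to\infty$ with $k/n\to0$, and suppose that the $\ell_1$ null space property holds with constant $\rho$ on almost all supports of size $k$. For each $\rho\in(1/3,1)$ we construct such matrices, with unit columns and $O(k\log k)$ rows, for which $\ell_q$ minimization fails on most vectors of a large constant sparsity. For $\rho<1/3$ we prove that, whatever the matrix, $\ell_q$ minimization succeeds on almost all supports of size $(1-o(1))k$. As an application, we obtain $\ell_q$ recovery on most supports of size $cm/\log n$ for unit norm tight frames in $\mathbb R^m$ with coherence $O(m^{-1/2})$.

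## 1 Introduction

Let $A$ be a real matrix of size $m\times n$ and let $0<q\le1$. For $x\in\mathbb R^n$, write $\Delta_qAx$ for a solution of
$$\min\{\|z\|_q^q,\ z\in\mathbb R^n,\ Az=Ax\}.\tag{1}$$
We say that $x$ is *recovered* if it is the only solution.

In [Foucart and Lai'08] ([7]), recovery of all sparse vectors is derived from a bound on the largest condition number of the column submatrices $A_S$ of a given size. The bound becomes less demanding as $q$ decreases. Limits of such uniform conditions are studied in [6] and [4]. However, the discussion of Gaussian matrices in [7] uses the condition number of a typical submatrix, and the experiments there compare $\ell_q$ and $\ell_1$ methods on random supports. We ask how far the advantage of $\ell_q$ minimization extends to typical supports.

Say that a set $S\subset\{1,\dots,n\}$, with complement $\overline S$, satisfies $N_q(\tau)$ if
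$$\|h_S\|_q\le\tau\|h_{\overline S}\|_q\qquad\text{for all }h\in\ker A.$$
When $\tau<1$, the usual argument (cf. [7, Section 2, Step 2]) gives
$$\|x-\Delta_qAx\|_q^q\le\frac{2(1+\tau^q)}{1-\tau^q}\,\|x_{\overline S}\|_q^q\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$
In particular, all vectors supported on $S$ are recovered. Let $\varphi_q(k,\tau)$ be the proportion of the sets of size $k$ that fail $N_q(\tau)$. The property passes to subsets, so $\varphi_q$ is nondecreasing in $k$.

For uniform recovery, lowering $q$ never hurts.

**Theorem 1.1** ([Gribonval and Nielsen'07], [8]) *If $\ell_1$ minimization recovers every $k$-sparse vector, then so does $\ell_q$ minimization for every $0<q<1$.*

The proof moves $S$ to the largest entries of $h$, which is not allowed when only most supports are controlled. For Gaussian matrices, thresholds on a fixed support are studied in [14] and [12]. The closest result to ours is in [Wang, Xu, and Tang'11] ([14]). As $m/n\to1$, the threshold for $k/n$ with a fixed support and sign pattern is $2/3$ for $q<1$ and $1$ for $q=1$. Thus $\ell_q$ minimization can lose a constant factor.

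For deterministic matrices, typical recovery by $\ell_1$ minimization rests on results such as the following. Here $\mu$ is the largest absolute inner product between distinct columns.

**Theorem 1.2** ([Tropp'08], [13, Theorem B]) *There is an absolute constant $c_0>0$ with the following property. If $A$ has unit columns, $\mu^2k\log(k+1)\le c_0$ and $k\|A\|^2/n\le c_0$, then a uniformly random set $S$ of size $k$ satisfies $\|A_S^TA_S-I\|\le1/2$ with probability at least $1-1/k$.*

Our first result shows that the loss can be far more than a constant factor.

**Theorem 1.3** *Let $1/3<\rho<1$ and $0<\tau<2\rho/(1-\rho)$, and let $Q\subset(0,1)$ be compact. There is a constant $C$ such that, for every large $k$, some matrix $A$ with unit columns, $m\le Ck\log k$ and $k^3\le n\le k^C$ has the following properties.*

*(i) All but a fraction $1/k$ of the sets $S$ of size $k$ satisfy $N_1(\rho)$ and $\operatorname{cond}(A_S)\le1.01$.*

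*(ii) Let $x$ have a uniformly random support of size $\ell\le k$, carrying independent entries with a fixed law on $\mathbb R\setminus\{0\}$. With probability at least $1-1/k-C'e^{-c'\ell}$, for every $q\in Q$, the support fails $N_q(\tau)$ and $x$ is not a solution of Eq. (1).*

*The positive constants $C',c'$ depend only on $\rho,\tau,Q$ and the law.*

So $\ell_1$ minimization stably recovers typical vectors up to sparsity of order $m/\log m$, while $\ell_q$ minimization already fails at bounded sparsity. This covers both the Gaussian entries and the random signs used in the experiments of [7]. It also shows that the largest condition number in [7] cannot be replaced by a typical one, even when $\ell_1$ minimization is known to work.

Our second result shows that the numbers $1/3$ and $2\rho/(1-\rho)$ in Theorem 1.3 are the right ones.

**Theorem 1.4** *Let $q,\rho,\kappa\in(0,1)$ and $\tau>2\rho/(1-\rho)$. There are constants $C,c>0$, depending only on these four numbers, such that for every matrix $A$, every $k\le n$ and every $1\le\ell\le(1-\kappa)k$,*
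$$\varphi_q(\ell,\tau)\le4\,\varphi_1(k,\rho)+C(\ell/n)^c+Ce^{-ck}.$$

Since $2\rho/(1-\rho)<1$ exactly when $\rho<1/3$, the two theorems give

**Corollary 1.1** *Fix $q,\rho,\kappa\in(0,1)$. Consider a sequence of matrices with $k\to\infty$, $k/n\to0$ and $\varphi_1(k,\rho)\to0$. If $\rho<1/3$, then for a fraction $1-o(1)$ of the sets $S$ of size $\lfloor(1-\kappa)k\rfloor$, $\ell_q$ minimization recovers every vector supported on $S$. For each $\rho>1/3$ there is such a sequence for which this fraction tends to $0$.*

The critical constant is therefore $1/3$ for every $q\in(0,1)$, although every $\rho<1$ suffices for $q=1$. We know of no earlier result that transfers typical recovery from $\ell_1$ to $\ell_q$ for arbitrary matrices. Here is an application.

**Corollary 1.2** *There is an absolute constant $c_1>0$ with the following property. If $A$ has unit columns and*
$$k\le c_1\min\Big\{\frac1{\mu^2\log n},\ \frac n{\|A\|^2}\Big\},$$
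*then $\varphi_q(k,3/4)\le C/k+C(k/n)^c$ for every $0<q<1$, where $C,c>0$ depend only on $q$.*

For tight frames with $\mu=O(m^{-1/2})$, this reaches sparsity of order $m/\log n$. The usual coherence condition combined with Theorem 1.1 stops at order $\sqrt m$.

Theorems 1.3 and 1.4 are proved in Section 2, and Corollary 1.2 in Section 3.

## 2 Proof of Main Results

We begin with the example. Its columns come in pairs, and many different pairs combine to give the same vector $v_i$. A signed sum of $r$ of the $v_i$ can also be written with two special columns, which is expensive in $\ell_1$ and cheap in $\ell_q$. The special columns are too few for a random support to meet them.

**Proof of Theorem 1.3.**

**Step 1: The matrix.** Since $\rho>1/3$, we can choose $\alpha$ with
$$\frac{1-\rho}{2\rho}<\alpha<\min\{1,1/\tau\}.$$
Then $1+2\alpha>1/\rho$. Choose $\nu\in(0,1)$ so small that $\gamma_1=\sqrt{1-\alpha^2\nu^2}$ and $\gamma_2=\sqrt{1-\nu^2}$ satisfy
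$$\Lambda:=\gamma_1+\alpha(1+\gamma_2)>1/\rho.$$
Next choose $0<\delta<1/300$ so small that $\delta':=8\delta/(\alpha\nu)<1$ and
$$\frac{1+\delta}{1-\delta}\cdot\frac{1+\delta'}{\Lambda-\delta'}\le\rho.\tag{3}$$
With $\alpha'=(1+\delta)\alpha$, we also require $\tau\alpha'<1-\delta$ and $(2\delta)^q+\alpha'^q<1$ for all $q\in Q$. By compactness of $Q$, there is then an integer $r$ such that, for all $q\in Q$,
$$r\big((2\delta)^q+\alpha'^q\big)+2(2r)^q<r,\qquad\tau^q\big(r\alpha'^q+2(2r)^q\big)<r(1-\delta)^q.\tag{4}$$

Let $k\ge r$, $N=k^3$ and $M=(2N)^r$. Let $\Omega$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $r$ nonzero entries, so that $|\Omega|\le M$. Denote the standard basis of $\mathbb R^d$, $d=1+N+NM$, by $g$, $v_i$, $f_{ij}$, where $i\le N$ and $j\le M$. Let $A_0$ have the columns
$$a_{ij}=\gamma_1v_i+\alpha\nu f_{ij},\qquad b_{ij}=\gamma_2v_i-\nu f_{ij},\qquad c_\omega=\frac1r\sum_i\omega_iv_i+\sqrt{1-\frac1r}\;g\quad(\omega\in\Omega).$$
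These are unit vectors with at most $r+1$ nonzero entries and $\ell_1$ norm at most $2$.

By [2], there is an $m\times d$ matrix $G$ with restricted isometry constant $\delta_{4k}\le\delta$ and $m=O(k\log d)=O(k\log k)$. By [5, Lemma 2.2],
$$\|y_U\|_1\le\frac{\sqrt2\,\delta}{1-\delta}\|y_{\overline U}\|_1\le2\delta\|y\|_1\qquad(y\in\ker G,\ |U|\le2k).\tag{5}$$
Put $A=GA_0D^{-1}$, where the diagonal matrix $D$ normalizes the columns. The diagonal entries of $D$ lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$, and $\ker A=D\ker(GA_0)$.

**Step 2: Success of $\ell_1$ minimization.** Call $i$ the *label* of $a_{ij}$ and $b_{ij}$. Call $S$ *separated* if it contains no $c_\omega$ and its columns have distinct labels. A uniformly random set of a given size at most $k$ fails to be separated with probability at most $k/(2N)+k^2/(2N)\le1/k$.

Let $S$ be separated, with $|S|\le k$. Its columns in $A_0$ are orthonormal and involve at most $2k$ coordinates. Hence $\operatorname{cond}(A_S)\le(1+\delta)/(1-\delta)\le1.01$.

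Take $h\in\ker(GA_0)$. To each column $a_{ij}$ or $b_{ij}$ in $S$ associate, respectively, the vector
$$v_i+\frac{1+\gamma_2}{\nu}f_{ij}\qquad\text{or}\qquad v_i-\frac{1+\gamma_1}{\alpha\nu}f_{ij}.$$
This vector has inner product at least $\Lambda$ with that column, and $-1$ with the other column of the pair. Multiply it by the sign of the corresponding entry of $h$, and let $w$ be the sum of the results.

Every column of $A_0$ outside $S$ has inner product at most $1$ in absolute value with $w$. Also, $w$ has at most $2k$ nonzero entries, each at most $2/(\alpha\nu)$ in absolute value. Applying Eq. (5) to $y=A_0h$, for which $\|y\|_1\le2\|h\|_1$, we obtain
$$\Lambda\|h_S\|_1-\|h_{\overline S}\|_1\le\langle w,A_0h\rangle\le\delta'\|h\|_1.$$
By Eq. (3), $S$ satisfies $N_1(\rho)$ for the matrix $A$. This proves (i).

**Step 3: Failure of $\ell_q$ minimization.** Choose $t>0$ so that an entry of $x$ on its support has modulus in $[t,(1+\delta)t]$ with probability $\pi>0$. Given that the support $S$ is separated, its columns are of type $a$ or $b$ independently, with equal probabilities. The number of columns of type $a$ whose coefficient has modulus in this interval is therefore binomial with parameters $\ell$ and $\pi/2$. It is at least $r$ except with probability at most $C'e^{-c'\ell}$.

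Take $r$ such columns $a_{ij_i}$, and let $\omega\in\Omega$ record their labels and the signs of their coefficients. Then
$$\sum_{i:\,\omega_i\ne0}\omega_i(a_{ij_i}+\alpha b_{ij_i})=\frac{(\gamma_1+\alpha\gamma_2)r}2\,(c_\omega-c_{-\omega}).$$
This gives a vector $h\in\ker A$. On the chosen columns it has the signs of $x$ and moduli in $[1-\delta,1+\delta]$. Its other nonzero entries are $r$ entries of modulus at most $\alpha'$ and two of modulus at most $2r$.

The second inequality in Eq. (4) shows that $S$ fails $N_q(\tau)$. The first one, with the subadditivity of $|\cdot|^q$, gives
$$\|x-th\|_q^q-\|x\|_q^q\le t^q\big(r(2\delta)^q-r+r\alpha'^q+2(2r)^q\big)<0.$$
This proves (ii). ∎

We now prepare the proof of Theorem 1.4. Let $X_p$ denote the random set containing each index independently with probability $p$. The next lemma is a version of the selector process theorem of [Park and Pham'24] ([10]); see [11] for a sharper form. It is not new. We include a proof, which follows the truncation argument of [3].

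**Lemma 2.1** *Let $\varepsilon,p\in(0,1)$. Let $v$ be a random vector with values in a finite set $V\subset[0,\infty)^n$, such that*
$$\mathbb P(T\subset\operatorname{supp}v)\le(2^{-1/\varepsilon}p/8)^{|T|}\quad\text{for every }T.$$
*Then, with probability greater than $1/2$, the set $X=X_p$ satisfies $\|v_{\overline X}\|_1\le\varepsilon\|v\|_1$ for some $v\in V$.*

**Proof.** Call $X$ *poor* if there is no such $v$. Put
$$F_{v,X}(u)=\sum_{i\notin X}\min(v_i,u)-\varepsilon\sum_i\min(v_i,u),\qquad u\ge0.$$
For poor $X$, this piecewise linear function vanishes at $0$ and is positive for large $u$. Let $u(v,X)$ be the largest $u$ at which it is nonpositive, and let $I(v,X)=\{i:v_i>u(v,X)\}$. The right derivative at that point is positive, so
$$|I(v,X)\setminus X|>\varepsilon|I(v,X)|.$$

Call the pair $(j,T)=(|I(v,X)|,\,I(v,X)\setminus X)$ a *fragment* of $X$. Call it *minimal* if no other fragment $(j',T')$ of $X$ has $j'\le j$ and $T'\subset T$. The support of each $v\in V$ contains the set $T$ of some minimal fragment. Hence, for poor $X$,
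$$1\le\sum_{(j,T)\text{ minimal}}(2^{-1/\varepsilon}p/8)^{|T|}.\tag{6}$$

Fix $W$, $j$ and $t$. Consider the poor sets $X$ with a minimal fragment $(j,T)$ such that $|T|=t$ and $X\cup T=W$. Suppose $(X_0,T_0)$ is one such pair, arising from $v_0$, with $u_0=u(v_0,X_0)$ and $I_0=I(v_0,X_0)$. The entries of $v_0$ on $T_0$ exceed $u_0$, so any other such pair satisfies
$$F_{v_0,X}(u_0)\le F_{v_0,W}(u_0)+tu_0=F_{v_0,X_0}(u_0)\le0.$$
Thus $I(v_0,X)\subset I_0\subset W$. Minimality forces $I(v_0,X)\setminus X=T$, whence $T\subset I_0$. There are therefore at most $2^j$ such pairs.

Finally, $\mathbb P(X_p=X)\le p^{-t}\,\mathbb P(X_p=W)$. Summing Eq. (6) over the poor sets with their probabilities gives
$$\mathbb P(X_p\text{ is poor})\le\sum_{t\ge1}\sum_{j<t/\varepsilon}2^j(2^{-1/\varepsilon}/8)^t\le\frac27.\qquad∎$$

**Theorem 2.1** *Let $q,\rho\in(0,1)$, $\tau>2\rho/(1-\rho)$ and $0<\kappa\le1$. There are $C,c>0$, depending only on these numbers, such that for every matrix $A$ and every $0<p\le1/2$,*
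$$\mathbb P\big(X_p\text{ fails }N_q(\tau)\big)\le2\,\mathbb P\big(X_{(1+\kappa)p}\text{ fails }N_1(\rho)\big)+Cp^c.$$

The idea is to subtract two null vectors that violate $N_q(\tau)$ on different supports. The $\ell_1$ hypothesis, applied to the difference, forces one support to overlap heavily with the other vector. This is unlikely for a random support.

**Proof.** Put $\theta=\rho/(1+\rho)$, so that $2\rho/(1-\rho)=2\theta/(1-2\theta)$. Choose $\lambda$ strictly between this number and $\tau$. Then choose $\delta\in(0,1)$ and $\varepsilon\in(0,1)$, in this order, with
$$\lambda^q(1+\delta/q)\le(1-\delta)\tau^q,\qquad2\theta\le\lambda(1-2\theta-2\varepsilon),\qquad\lambda\varepsilon\le\delta/2.\tag{7}$$

Call a set $U$ *good* if it satisfies $N_1(\rho)$, that is, if $\|h_U\|_1\le\theta\|h\|_1$ on $\ker A$. Call $S$ *safe* if $S\cup X_{\kappa p}$ is good with probability at least $1/2$. Safe sets are good. By Markov's inequality,
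$$\mathbb P(X_p\text{ is not safe})\le2\,\mathbb P(X_{(1+\kappa)p}\text{ is not good}).$$
Let $\mathcal S$ be the family of safe sets that fail $N_q(\tau)$. For any family $\mathcal F$, write $P(\mathcal F)=\mathbb P(X_p\in\mathcal F)$. It remains to show that $P(\mathcal S)\le Cp^c$.

**Step 1: Choice of a scale.** For $S\in\mathcal S$, take $h\in\ker A$ with $\|h_S\|_q>\tau\|h_{\overline S}\|_q$. Define $J=\{i\notin S:\lambda|h_i|>1\}$ and
$$H=\sum_{i\in S}\min(|h_i|,1),\qquad E=\lambda\sum_{i\notin S\cup J}|h_i|,\qquad L=\sum_{i\in J}\log(\lambda|h_i|).$$
Note that $|J|+E=\sum_{i\notin S}\min(\lambda|h_i|,1)$. For $u>0$ we have
$$\int_0^\infty\min(u/t,1)\,t^{q-1}dt=\frac{u^q}{q(1-q)},\qquad\int_0^u\log(u/t)\,t^{q-1}dt=\frac{u^q}{q^2}.$$
Replace $h$ by $h/t$ and integrate $(1-\delta)H-|J|-E-\delta L$ against $q(1-q)t^{q-1}dt$. The result is
$$(1-\delta)\|h_S\|_q^q-\lambda^q\Big(1+\frac{\delta(1-q)}q\Big)\|h_{\overline S}\|_q^q,$$
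which is positive by Eq. (7). After rescaling $h$, we may therefore assume that
$$(1-\delta)H>|J|+E+\delta L.\tag{8}$$
Fix one such $h$ for each $S\in\mathcal S$.

The set $J$ is nonempty. Otherwise Eq. (8) would give $\|h_S\|_1>\lambda\|h_{\overline S}\|_1$, although $S$ is good and $\lambda>\rho$. Hence $H>1$.

Let $\mathcal S_r$ consist of the $S\in\mathcal S$ with $\lceil H\rceil=r$. On $\mathcal S_r$ we have
$$r/2\le H\le r,\qquad|J|+E\le r,\qquad L\le r/\delta.$$
Fix $r$ for which $\mathcal S_r$ is nonempty.

**Step 2: A common core.** We use the extraction of a spread subfamily familiar from [1], keeping track of the values of $h$ as well. Put
$$\zeta=2^{-1/\varepsilon}\kappa p/32,\qquad\psi(z)=\frac1{3(1+|z|)^2}\quad(z\in\mathbb Z),$$
so that $\sum_z\psi(z)\le1$. For a set $Z$ and $z\in\mathbb Z^Z$, let $\mathcal F(Z,z)$ consist of the $S\in\mathcal S_r$ such that $Z\subset J$ and $\lfloor h_i/\varepsilon\rfloor=z_i$ for all $i\in Z$. Only finitely many of these families are nonempty. Choose $(Z,z)$ maximizing
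$$P(\mathcal F(Z,z))\Big/\prod_{i\in Z}\zeta\psi(z_i).$$
Write $\mathcal F$ for the chosen family, and $P_{\mathcal F}$ for $P$ conditioned on it.

Compare $(Z,z)$ with its extensions to $Z\cup T$, and sum over the new values. This yields
$$P_{\mathcal F}(T\subset J\setminus Z)\le\zeta^{|T|}\quad\text{for every }T.\tag{9}$$
Comparison with the empty set yields
$$P(\mathcal S_r)\le P(\mathcal F)\,\zeta^{-|Z|}\prod_{i\in Z}\psi(z_i)^{-1}\le C_1^r\,p^{-|Z|}\,P(\mathcal F),\tag{10}$$
where $C_1$ depends only on $q,\rho,\tau,\kappa$. For the last inequality, take any member of $\mathcal F$ and use $1+|z_i|\le(2+1/(\lambda\varepsilon))\,\lambda|h_i|$, together with $|Z|\le r$ and $L\le r/\delta$.

**Step 3: Differences of null vectors.** For $S,S'\in\mathcal F$, mark the objects attached to $S'$ with primes, and put $g=h-h'\in\ker A$. Say that $S$ *absorbs* $S'$ if there is a good set $U\supset S$ such that
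$$\|g_{(J'\setminus Z)\setminus U}\|_1\le\varepsilon\|g\|_1.$$

For fixed $S$, the sets $S'$ that are not absorbed have $P_{\mathcal F}$-measure at most $1/4$. Suppose otherwise, and condition on them. Let $v$ be the vector $(|g_i|)$ restricted to $J'\setminus Z$. By Eq. (9), its support contains a given $T$ with probability at most $(4\zeta)^{|T|}$. By Lemma 2.1, with probability greater than $1/2$ the set $X_{\kappa p}$ misses at most an $\varepsilon$ fraction of the $\ell_1$ norm of one of these vectors. Since $S$ is safe, $S\cup X_{\kappa p}$ is good with probability at least $1/2$. Both events occur for some outcome. Then one of these $S'$ is absorbed, which is a contradiction.

Thus two independent samples from $P_{\mathcal F}$ absorb each other with probability at least $1/2$. By symmetry, with probability at least $1/4$ they absorb each other and $E'\le E$. We can therefore fix $S'$ so that the family $\mathcal G$ of those $S\in\mathcal F$ having both properties satisfies
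$$P(\mathcal G)\ge P(\mathcal F)/4.\tag{11}$$

Let $S\in\mathcal G$, and let $U\supset S$ and $U'\supset S'$ be the two good sets given by absorption. We split $\|g\|_1$ into four parts.

- The indices in $U\cup U'$ contribute at most $2\theta\|g\|_1$.
- The indices in $Z$ contribute at most $\varepsilon r$, because $|h_i-h_i'|\le\varepsilon$ there.
- The other indices in $J\cup J'$ contribute at most $2\varepsilon\|g\|_1$, by absorption.
- The remaining indices lie outside $S\cup J\cup S'\cup J'$ and contribute at most $(E+E')/\lambda\le2E/\lambda$.

Since $S$ is good, Eq. (7) gives
$$\|g_S\|_1\le\theta\|g\|_1\le\frac{\theta\,(\varepsilon r+2E/\lambda)}{1-2\theta-2\varepsilon}\le E+\frac{\delta r}4.\tag{12}$$

**Step 4: The overlap is unlikely.** Put $y_i=\min(|h'_i|,1)$. This vector is fixed, and
$$\sum_iy_i\le H'+|J'|+E'/\lambda\le Br,\qquad B:=2+1/\lambda.$$
For every $S\in\mathcal G$, Eqs. (8) and (12) give
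$$\sum_{i\in S}y_i\ge H-\|g_S\|_1\ge|J|+\delta H-\frac{\delta r}4\ge|Z|+\frac{\delta r}4.$$
By convexity, $p(p^{-y}-1)\le y$ for $0\le y\le1$. Hence
$$\mathbb E\,p^{-\sum_{i\in X_p}y_i}\le\prod_i(1+y_i)\le e^{Br},$$
and Markov's inequality yields $P(\mathcal G)\le e^{Br}p^{|Z|+\delta r/4}$.

Combine this with Eqs. (10) and (11). The powers $p^{|Z|}$ cancel, and we get
$$P(\mathcal S_r)\le(C_2\,p^{\delta/4})^r,\qquad C_2=4e^BC_1.$$
If $C_2p^{\delta/4}\le1/2$, summing over $r$ gives $P(\mathcal S)\le2C_2p^{\delta/4}$. Otherwise this bound is trivial. ∎

**Proof of Theorem 1.4.** We may assume that $p=\ell/n\le1/2$. The median of $|X_p|$ is $\ell$, so monotonicity gives
$$\varphi_q(\ell,\tau)\le2\,\mathbb P\big(X_p\text{ fails }N_q(\tau)\big).\tag{13}$$
The mean of $|X_{(1+\kappa)p}|$ is at most $(1-\kappa^2)k$. By Chernoff's bound, this set fails $N_1(\rho)$ with probability at most $\varphi_1(k,\rho)+e^{-ck}$. Theorem 2.1 now gives the result. ∎

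We record the limits of these results. They do not decide the endpoint $\rho=1/3$ in Corollary 1.1. The constant $2\rho/(1-\rho)$ is shown to be optimal only for $\rho>1/3$. Finally, they concern global solutions of Eq. (1), and not the output of an iterative method.

## 3 Recovery With Incoherent Matrices

The standard $\ell_1$ guarantees for random supports also assume random signs, whereas $N_1(\rho)$ concerns all signs at once. We remove the random signs first. The comparison below, made one index at a time, is the coupling idea of [McDiarmid'80] ([9]).

**Lemma 3.1** *Let $0<\rho\le1$, let $d\ge1$ be an integer, and let $p\le1/(2d)$. Give $S=X_{2p}$ independent uniform signs $\sigma_i$. Suppose that, with probability at least $1-\eta$,*
$$\sum_{i\in S}\sigma_ih_i\le\rho\|h_{\overline S}\|_1\quad\text{for all }h\in\ker A.\tag{14}$$
*Then $X_p$ fails $N_1(\rho+1/d)$ with probability at most $d\eta$.*

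**Proof.** Let $X=X_p$, and distribute the other indices independently and uniformly among sets $Y_1,\dots,Y_d$. Fix $l$ and put $Y=X\cup Y_l$. This is a random set of density $\pi=p+(1-p)/d$. Given $Y$, the set $X$ is a random subset of $Y$ of density $p'=p/\pi\le1/2$.

Call $R\subset Y\times\{\pm1\}$ *bad* if some $h\in\ker A$ satisfies
$$2\sum_{(i,\sigma)\in R}\max(\sigma h_i,0)>\|h_Y\|_1+\rho\|h_{\overline Y}\|_1.$$
Supersets of bad sets are bad.

Consider two random models for $R$, both independent across $i\in Y$. In the first, $i$ appears with both signs with probability $p'$, and is otherwise absent. In the second, it appears with the sign $+$ alone or the sign $-$ alone, each with probability $p'$, and is otherwise absent.

Switching one index from the first model to the second cannot decrease the probability that $R$ is bad. Indeed, fix the states of the other indices. The only case to check is that $R$ is bad with both signs at $i$ and is not bad with neither. A vector $h$ witnessing badness uses only one sign at $i$, so that sign alone suffices, and it occurs with probability $p'$.

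In the second model, averaged over $Y$, the set $R$ is distributed as $X_{2p}$ with uniform signs. If it is bad, then Eq. (14) fails, because $2\max(\sigma h_i,0)-|h_i|=\sigma h_i$. So $X\times\{\pm1\}$ is bad with probability at most $\eta$. When it is not bad,
$$\|h_X\|_1\le\|h_{Y_l}\|_1+\rho\|h_{\overline X}\|_1\quad\text{for all }h\in\ker A.$$
With probability at least $1-d\eta$ this holds for every $l$. Averaging over $l$ gives $N_1(\rho+1/d)$. ∎

**Proof of Corollary 1.2.** Put $p=k/n$. Since $\|A\|\ge1$, we have $p\le c_1$, and we take $c_1$ small.

Let $S=X_{4p}$ carry uniform signs $\sigma$. By Chernoff's bound and Theorem 1.2 at size $8k$, we have $|S|\le8k$ and $\|A_S^TA_S-I\|\le1/2$, except with probability at most $e^{-k}+1/(8k)$.

For such $S$, put $w=A_S(A_S^TA_S)^{-1}\sigma$. For a column $a_j$ with $j\notin S$, the number $\langle a_j,w\rangle$ is a Rademacher sum whose coefficient vector has Euclidean norm at most $2\mu\sqrt{8k}$. Hoeffding's inequality gives
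$$\mathbb P\Big(\max_{j\notin S}|\langle a_j,w\rangle|>\frac18\Big)\le2n\exp\Big(-\frac1{4096\,\mu^2k}\Big)\le\frac2n.$$
We have $A_S^Tw=\sigma$, and $\langle w,Ah\rangle=0$ for $h\in\ker A$. Hence Eq. (14) holds with $\rho=1/8$, except with probability at most $4/k$.

By Lemma 3.1 with $d=8$, the set $X_{2p}$ fails $N_1(1/4)$ with probability at most $32/k$. Apply Theorem 2.1 with $\rho=1/4$, $\kappa=1$ and $\tau=3/4>2/3$, and conclude with Eq. (13). ∎
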